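# Optimal Complexities of Parallel Nonconvex Stochastic Optimization on Arbitrary Oracle Graphs, and a Square-Root Law for Worker-Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Tyurin and Richtárik showed that collecting a minibatch at the latest iterate is an optimal way to use workers of different speeds. We ask what is optimal when the dependencies between stochastic gradients form an arbitrary graph. For smooth nonconvex problems with identically distributed noise, the answer is governed by one graph parameter, the *batch depth* $D$. We prove a lower bound for all randomized algorithms and give a method that attains it up to two logarithmic factors, neither of which depends on the size of the graph. On some graphs, minibatching loses a polynomial factor. We then let the noise distribution vary between workers, keeping the objective, unbiasedness and the variance bound unchanged. The number of useful steps can now fall from $D$ to about $\sqrt D$, and it cannot fall further. On complete aggregation trees we determine both complexities up to constants. The square-root loss does not occur for convex functions.

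## 1 Introduction

We study the problem
$$
\min_{x\in\mathbb R^d} f(x),
$$
where $f$ is $L$-smooth, possibly nonconvex, and $f(0)-\inf f\le\Delta$. The goal is a random point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon$. Our setup is as follows:

- (i) a parallel system computes finitely many unbiased stochastic gradients with variance at most $\sigma^2$;
- (ii) an arbitrary partial order specifies which results are available when each computation starts.

This covers any predetermined pattern of computation times, latencies and link failures. We write $S=\sigma^2/\varepsilon$ and assume that it is a positive integer. The symbol $\log$ denotes the binary logarithm, and $c,C$ are positive universal constants that may change from line to line.

### 1.1 Classical theory

SGD with batch size $S$ solves the problem in $O(L\Delta/\varepsilon)$ steps (Ghadimi and Lan, 2013). In high dimension, neither the number of steps (Carmon et al., 2020) nor the total number of stochastic gradients (Arjevani et al., 2023) can be improved. It is therefore natural to rate a parallel system by the largest ratio $L\Delta/\varepsilon$ that it can handle. We call this number its *capacity*.

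### 1.2 Parallel optimization methods

**Fixed computation model.** Suppose that worker $i$ needs $\tau_i$ seconds per gradient, with $\tau_1\le\dots\le\tau_n$. Tyurin and Richtárik (2023) proved that the optimal time for zero-respecting algorithms is
$$
\Theta\bigg(\frac{L\Delta}{\varepsilon}\min_{m\in[n]}\Big(\sum_{i=1}^m\frac1{\tau_i}\Big)^{-1}(S+m)\bigg).\tag{1}
$$
It is attained by Rennala SGD, which gathers $S$ gradients at the current point and discards all others.

**Other systems.** The same strategy is optimal when speeds vary in time (Tyurin, 2024). On networks with symmetric latencies it is known to be optimal up to a factor $\log n$ (Tyurin and Richtárik, 2024). Begunov and Tyurin (2026) found that even synchronous methods are often nearly optimal.

These results suggest two general principles. The first is that gradients computed at different points need never be combined. The second is that only the mean and the variance of the noise matter. For instance, the model behind (1) allows each worker its own noise distribution, and (1) is the same with or without this freedom.

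## 2 Problem and Contribution

We seek the capacity of an arbitrary system. In this generality both principles fail.

**Table 1.** Capacity up to constant factors. Here $D\ge2$ is the batch depth and $\lambda=\log D\cdot\log(SD)$. In the last row, $C\le D\le S\le4^D$.

| System | Identical noise | Node-dependent noise |
|---|---|---|
| Any graph: impossible above | $D$ | $D$ |
| Any graph: achievable | $D/\lambda$ | $\sqrt{D/\lambda}$ |
| Central server | $D$ | $D$ |
| Complete $S$-ary tree | $D$ | $\sqrt{D\log S}$ |

- (i) **Every graph.** With identical noise, the capacity equals the batch depth up to the factor $\lambda$, however many workers there are (Theorem 6.4). The method averages independent trajectories along trees. An entropy argument shows that every graph contains enough of these trees.
- (ii) **Square-root law.** With node-dependent noise, the square root of this guarantee is achievable on every graph, and the exponent $1/2$ is optimal (Theorems 7.1 and 7.2). The hard function amplifies exponentially small differences between workers until they work on unrelated subproblems.

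## 3 Graph Oracle Protocol

We use the graph model of Woodworth et al. (2018). An *oracle graph* $G$ is a set $V$ of $N$ nodes with a strict partial order $\prec$. If $u\prec v$, then $u$ is an *ancestor* of $v$ and $v$ is a *successor* of $u$. An additional output node $\top$ succeeds all nodes.

> **Protocol 1: Graph Oracle Protocol**
> 1. Draw a random seed shared by all nodes.
> 2. Each $v\in V$ chooses $x_v$ as a measurable function of the seed and $(g_u)_{u\prec v}$.
> 3. It receives $g_v=\widehat\nabla f(x_v;\xi_v)$, where the samples $\xi_v\sim\mathcal D_v$ are independent.
> 4. The output $\hat x=x_\top$ is a measurable function of the seed and all answers.

**Definition 3.1 (Oracle classes).** For all $x$ and $v$ we require
$$
\mathbb E\,\widehat\nabla f(x;\xi_v)=\nabla f(x),\qquad \mathbb E\|\widehat\nabla f(x;\xi_v)-\nabla f(x)\|^2\le\sigma^2 .
$$
In the class with *node-dependent* noise nothing else is assumed. In the class with *identical* noise all $\mathcal D_v$ coincide.

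In both classes every node estimates the gradient of the same function.

**Definition 3.2 (Capacity).** $K_{\rm id}(G,S)$ is the supremum of the ratios $L\Delta/\varepsilon$ for which some algorithm guarantees $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon$ in every dimension, for every admissible $f$ and every oracle with identical noise. The quantity $K_{\rm dep}(G,S)$ is defined in the same way for node-dependent noise.

By rescaling, only the ratios $L\Delta/\varepsilon$ and $S$ matter. Since $\|\nabla f(0)\|^2\le2L\Delta$, we have $\frac12\le K_{\rm dep}\le K_{\rm id}$.

## 4 Batch Depth

**Definition 4.1.** Fix an integer $B\ge1$. The *$B$-rank* of a node is the largest $r\ge1$ such that the node has at least $B$ ancestors of rank at least $r-1$. It is $0$ if the node has fewer than $B$ ancestors. The *batch depth* $D_B(G)$ is the rank of $\top$.

Ranks are nondecreasing along $\prec$, and $D_1(G)$ is the usual depth.

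**Lemma 4.2.** A node of rank greater than $t\ge0$ has at least $B$ ancestors of rank exactly $t$. Moreover, $D_{jB}(G)\ge\lfloor D_B(G)/j\rfloor$ for every integer $j\ge1$.

*Proof.* Below or at the given node, take a minimal node of rank greater than $t$. It has $B$ ancestors of rank at least $t$, and by minimality their rank is $t$. Hence a node of $B$-rank at least $t+j$ has $jB$ ancestors of $B$-rank at least $t$. The second claim follows by induction. ∎

**Central server.** Suppose that the ancestor sets are nested, as they are when all results are shared immediately. For $t<D_S$, consider the node of rank greater than $t$ with the smallest ancestor set. It has $S$ ancestors of rank $t$, and they precede every node of greater rank. Thus SGD can make $D_S$ steps with batch size $S$, and $K_{\rm dep}\ge cD_S$.

For example, let the workers of the fixed computation model run without pauses for $t$ seconds. Put $t_S=\min\{t':\sum_i\lfloor t'/\tau_i\rfloor\ge S\}$. A window shorter than $t_S$ contains fewer than $S$ complete computations, while a window of length $2t_S$ contains at least $S$. So $\lfloor t/(2t_S)\rfloor\le D_S\le t/t_S$, and the condition $D_S\asymp L\Delta/\varepsilon$ gives (1).

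**Aggregation trees.** We call $G$ an *in-forest* if the successors of each node form a chain. Let $\mathcal T_{k,h}$ be the complete $k$-ary tree of height $h$ with root $\top$, in which children precede their parent. Then $D_k(\mathcal T_{k,h})=h$.

## 5 Lower Bound for Parallel Optimization Methods

**Theorem 5.1.** For every oracle graph $G$ and every $S\ge1$,
$$
K_{\rm id}(G,S)\le C\,(D_S(G)+1).
$$

The proof is in Appendix A. We replace each coordinate of the usual zero-chain by a block of $\Theta(S)$ coordinates. A query reveals one coordinate of the newest block, and a constant fraction of that block is needed to open the next one. Progress does not depend on luck, so no union bound over workers is needed.

### 5.1 Related work

Woodworth et al. (2018) gave convex lower bounds in terms of the depth and size of the graph. Tyurin and Richtárik (2023) showed that bounds of this form are not tight in the fixed computation model. Woodworth et al. (2021) treated convex problems with intermittent communication, up to a factor polylogarithmic in the number of machines. We know of no earlier nonconvex characterization that is uniform over graphs of all sizes, and of no separation between the two classes in Definition 3.1.

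Zero-chains, and the idea of hiding only the newest link, come from Carmon et al. (2020) and Arjevani et al. (2023). Chains that need several coordinates in order to advance appear in Tyurin (2025). Our passage to randomized algorithms is a variant of the random embeddings of Woodworth and Srebro (2016) and Carmon et al. (2020).

## 6 Nearly Minimax Optimal Method

**Definition 6.1.** A *$k$-ary tree of height $h$ in $G$* is a copy of the complete $k$-ary tree of height $h$ on distinct nodes of $V\cup\{\top\}$, in which each child is an ancestor of its parent. A *cascade* is a sequence of such trees in which all nodes of each tree succeed the root of the previous tree. Its *height* $H$ is the sum of the heights.

Leaves are at level $0$ of a tree, and the root is at level $h$.

> **Method 2: Tree SGD**
> 1. **Input:** a cascade. Set $x=0$.
> 2. For each tree in turn:
>    - every leaf $v$ takes $x_v=x$;
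>    - every other node takes $x_v=\frac1k\sum_{u\text{ child of }v}\big(x_u-\frac1Lg_u\big)$;
>    - set $x=x_{\rm root}$.
> 3. Choose one of the $H$ non-root levels uniformly at random, and return the point of a fixed node on it.

For trees of height one this is minibatch SGD. In taller trees, the averaged gradients are computed at different points by nodes that need not have communicated. Averaging independent runs is classical for convex problems (Zinkevich et al., 2010).

### 6.1 Analysis of Tree SGD

**Theorem 6.2.** Suppose that the arity $k$ and height $h$ of every tree in the cascade satisfy one of the following:

- (a) the noise is identical and $k\ge40S$;
- (b) $k\ge40S\cdot4^{h-1}$;
- (c) $f$ is convex and $k\ge40Sh$.

If $H\ge8L\Delta/\varepsilon$, then Method 2 guarantees $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon$.

A gradient step can double the distance between two points. In case (a), however, the points on a level are independent and have the same mean, so averaging removes more variance than the step creates. Case (b) pays for the doubling with exponential precision.

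The next theorem is purely combinatorial.

**Theorem 6.3.** Let $k\ge2$ and $D=D_{2k}(G)\ge1$. Then $G$ contains a cascade of $k$-ary trees of height at least
$$
\frac{D}{2\log(D+1)\,\log\big(4k^2(D+1)\big)}.
$$

Together with Theorem 5.1, these results give our first main theorem.

**Theorem 6.4.** Let $G$ be any oracle graph, $D=D_S(G)$, and $\lambda=\log(D+2)\log(S(D+2))$. Then
$$
c\,\frac{D+1}{\lambda}\le K_{\rm id}(G,S)\le C(D+1),\qquad c\sqrt{\frac{D+1}{\lambda}}\le K_{\rm dep}(G,S)\le C(D+1).
$$

The proofs are in Appendix B.

### 6.2 Discussion

With identical noise, the optimal time of any system with a predetermined schedule is therefore the time at which its batch depth reaches $\widetilde\Theta(L\Delta/\varepsilon)$. The hidden logarithms involve only $L\Delta/\varepsilon$ and $\sigma^2/\varepsilon$.

Tall trees are essential for this statement. In minibatch SGD, every later batch succeeds the first one. On $\mathcal T_{S,h}$ the later batches thus contain fewer than $h$ gradients in total. If $S\ge h$, only one step with batch size $S$ is possible, whereas Method 2 makes $\Omega(h)$ steps.

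Such gaps need large graphs. Appendix B.3 shows that trees of height one already give $K_{\rm dep}\ge cD/\log(N+1)$. Note also that Method 2 needs to know the graph.

## 7 Node-Dependent Noise

One might expect the square root in Theorem 6.4 to be a weakness of case (b). Our second main result shows that no algorithm avoids it.

**Theorem 7.1.** Let $G$ be an in-forest with $N\ge1$ nodes whose longest chain in $V$ has $h$ nodes. If $S\ge C$, then
$$
K_{\rm dep}(G,S)\le C\Big(\frac hS+\sqrt{\log N}+\log h+1\Big).
$$

**Theorem 7.2.** Let $G=\mathcal T_{S,h}$ with $C\le h\le S\le4^h$. Then $D_S(G)=h$ and
$$
K_{\rm id}(G,S)=\Theta(h),\qquad K_{\rm dep}(G,S)=\Theta\big(\sqrt{h\log S}\big).
$$
If only convex functions are allowed, the capacity with node-dependent noise is $\Omega(h)$.

The proofs are in Appendix C. Both theorems remain true if the nodes are partitioned into chains, one per worker, and the noise distribution may depend only on the worker.

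### 7.1 Discussion

The hard function has three parts. For the trees of Theorem 7.2, each has length $O(s)$, where $s\approx\sqrt{\log N}$.

1. The first part consists of $2^{O(s)}$ parallel zero-chains, called *lanes*. In each subtree, the noise blocks an exponentially small fraction of the lanes. Different subtrees have different blocked lanes.
2. The second part is a circuit of majority gates, which tolerates faults as in von Neumann (1956). Each gate has a separate coordinate for each way of justifying its output. An output coordinate names so many lanes that only $2^{O(s)}$ nodes can discover it.
3. Each output coordinate controls its own copy of the function from Theorem 5.1. The nodes that can work on any one copy have small batch depth, and they cannot finish it.

Frankle et al. (2020) observed that runs of SGD with different noise can end at points that cannot usefully be averaged. Theorem 7.2 shows that this kind of instability can limit all algorithms. It also shows that identical noise and frequent averaging overcome it.

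## 8 Future Work

We do not know whether any part of the factor $\lambda$ is necessary for identical noise. For node-dependent noise, we have found the range of possible capacities up to logarithms, but not a formula for each individual graph. Our lower bounds use very large dimensions, and the picture may be different when $d$ is small compared with $N$.

## A Proofs for the Lower Bound

Fix a smooth nondecreasing function $\theta$ with $\theta=0$ on $(-\infty,1]$ and $\theta=1$ on $[2,\infty)$. Put $\chi=1-\theta$.

We often use weighted norms $\|z\|^2=\sum_i\mu_iz_i^2$ and take gradients with respect to the corresponding inner product. Rescaling the coordinates turns such a norm into the standard one and does not change supports.

### A.1 From zero-respecting runs to all algorithms

A *template* consists of:

- a bounded function $F_0:\mathbb R^n\to\mathbb R$ with bounded Lipschitz gradient;
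- maps $g_v(z,\xi)$, continuous in $z$, with $\mathbb E\,g_v(z,\xi)=\nabla F_0(z)$, where $\xi$ ranges over a finite probability space.

Put $F=F_0+\frac12\|\cdot\|^2$. Given independent samples $(\xi_v)$, points $(z_v)_{v\in V\cup\{\top\}}$ form a *zero-respecting run* if
$$
\operatorname{supp}z_v\subseteq\operatorname{Kn}(v):=\bigcup_{u\prec v}\operatorname{supp}g_u(z_u,\xi_u)\quad\text{for all }v.
$$
We say that $v$ *knows* the coordinates in $\operatorname{Kn}(v)$. A coordinate is *new* at $u$ if it is in the support of the answer at $u$ but not in $\operatorname{Kn}(u)$. Every coordinate known to $v$ is new at some ancestor of $v$.

**Lemma A.1.** Suppose that $|F_0|\le A$, that $\nabla F_0$ is $\ell$-Lipschitz, and that all $g_v$ have variance at most $\nu^2$. Suppose also that, with probability at least $3/4$ over the samples, every zero-respecting run has $\|\nabla F(z_\top)\|\ge\gamma$. If $S>2\nu^2/\gamma^2$, then
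$$
K_{\rm dep}(G,S)\le4A(\ell+2)/\gamma^2 .
$$
If $g_v$ does not depend on $v$, the same bound holds for $K_{\rm id}$.

*Proof.* **(Step 1: Function.)** Let $\pi:[n]\to[d]$ be a uniformly random injection, and let $U$ have columns $e_{\pi(1)},\dots,e_{\pi(n)}$. With $\chi_R(x)=\chi(\|x\|/R)$, define
$$
f(x)=\chi_R(x)F_0(U^\top x)+\tfrac12\|x\|^2 .
$$
Then $f(0)-\inf f\le2A$. Since $F_0$ and $\nabla F_0$ are bounded, we can fix $R$, independently of $d$, so that $f$ is $(\ell+2)$-smooth and $\|\nabla f(x)\|\ge\gamma$ for $\|x\|\ge R$. For $\|x\|\le R$ we have $U^\top\nabla f(x)=\nabla F(U^\top x)$.

**(Step 2: Oracle.)** Let $\lfloor\cdot\rceil$ denote unbiased coordinatewise random rounding to the neighboring points of a fine grid that contains $0$. The oracle at $v$ returns
$$
x+\chi_R(x)\,U\lfloor g_v(U^\top x,\xi)\rceil+\nabla\chi_R(x)\,\lfloor F_0(U^\top x)\rceil .
$$
Any dependence on $v$ can be placed in the sample. This oracle is unbiased. For a fine enough grid, its variance is at most $S\gamma^2/2$.

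The law of $(\lfloor g_v(z,\xi)\rceil,\lfloor F_0(z)\rceil)$ is continuous in $z$ in total variation, uniformly on $\|z\|\le2R$. Let the *record* of $v$ consist of this rounded pair and the values of $\pi$ on the support of the rounded gradient. If $\|x_v\|>2R$, let the record be empty. The answer is determined by the query and the record, so we may let the algorithm act on records.

**(Step 3: Analysis of Protocol.)** Define an *ideal* execution as follows. Let $I_v$ be the set of indices on which $\pi$ is revealed in the records of the ancestors of $v$. Let $z_v$ be $U^\top x_v$ with the coordinates outside $I_v$ set to zero. Generate the record of $v$ from $z_v$ instead of $U^\top x_v$. Rounding does not enlarge supports, so $(z_v)$ is a zero-respecting run.

Fix the seed and the records of the ancestors of $v$. In the ideal execution, their likelihood is the same for all $\pi$ that agree with the revealed values. Conditionally on them, $x_v$ is fixed and the rest of $\pi$ is uniform. Hence
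$$
\mathbb E\Big[\|U^\top x_v-z_v\|^2\,\mathbf 1\{\|x_v\|\le2R\}\Big]\le\frac{4R^2n}{d-n}.\tag{2}
$$
Couple the real and ideal executions node by node in a topological order. By (2) and uniform continuity, they agree with probability $1-o(1)$ as $d\to\infty$, uniformly over algorithms.

Now apply (2) at $\top$ and use Step 1. We get $\|\nabla f(\hat x)\|\ge0.9\gamma$ with probability at least $3/4-o(1)$. So for large $d$, some fixed $\pi$ gives $\mathbb E\|\nabla f(\hat x)\|^2>\gamma^2/2$.

Finally, put $\kappa^2=2\varepsilon/\gamma^2$ and $\ell'=\ell+2$. Replace $f$ by $(\kappa^2\ell'/L)\,f(Lx/(\kappa\ell'))$ and rescale the oracle accordingly. The new function is $L$-smooth, the variance is at most $S\varepsilon$, and the error exceeds $\varepsilon$. The initial gap is at most $4A\ell'\varepsilon/(L\gamma^2)$. ∎

### A.2 The "worst case" function

Fix integers $T,B\ge1$ and put $m=8B$. We equip $\mathbb R^{T\times m}$ with the norm $\|z\|^2=\sum_t\frac1m\sum_jz_{t,j}^2$ and call its rows *blocks*.

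**Lemma A.2.** There are a smooth function $Q$ on $\mathbb R^{T\times m}$ and a bounded continuous map $q(z,J)$, with $J$ uniform on $[m]$, such that:

1. $Q$ vanishes outside the ball of radius $C\sqrt T$. Also $|Q|\le CT$, $\|\nabla Q\|\le C\sqrt T$ and $\|\nabla^2Q\|\le C$.
2. $\mathbb E\,q(z,J)=\nabla Q(z)$, and the variance is at most $CB$.
3. If $D_B(G)<T$, then every zero-respecting run with oracle $q$ has $\|\nabla Q(z_\top)+z_\top\|\ge1/3$. This remains true if some answers are replaced by zero. For $B=1$ it also holds for the exact oracle $\nabla Q$.

*Proof.* Let $\varphi(u)=(1+\tanh u)/2$. Then $\varphi(0)=1/2$, $\varphi(1)\ge7/8$, and $\varphi'\ge1/5$ on $[-1,1]$. Let $\Gamma(b)=\theta(8b-4)$, which is $0$ for $b\le5/8$ and $1$ for $b\ge3/4$. Define
$$
b_t=\frac1m\sum_j\varphi(z_{t,j}),\qquad b_0=1,\quad b_{T+1}=0,\qquad Q_0(z)=-10\sum_{t=1}^T\Gamma(b_{t-1})\,b_t .
$$
Then
$$
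(\nabla Q_0)_{t,j}=-10\,\varphi'(z_{t,j})\big[\Gamma(b_{t-1})+\Gamma'(b_t)b_{t+1}\big]\in[-C,0].\tag{3}
$$
Each $b_t$ has bounded first and second derivatives, and each block occurs in at most two summands. So $Q_0$ satisfies the three bounds in item 1.

For $R\ge\sqrt T$, the function $Q=\chi_RQ_0$ satisfies them too, with constants independent of $R$. Choose $R=O(\sqrt T)$ with $R\ge1+\sup\|\nabla Q\|$. This proves item 1.

For item 2, put $\omega_t=\prod_{i=t}^T\chi(16b_i-8)$ and
$$
q(z,J)_{t,j}=(\nabla Q)_{t,j}+\chi_R(z)\,\omega_t\,(\nabla Q_0)_{t,j}\,\big(m\mathbf 1\{j=J\}-1\big).
$$
This map is unbiased. If the noise in block $t$ is nonzero, then $b_i<5/8$ for all $i\ge t$, and (3) forces $b_{t-1}>5/8$. At most one $t$ has these properties, so the variance is at most $Cm$.

For item 3, we show by induction along $\prec$ that a node of rank $r$ knows fewer than $B$ coordinates of block $r+1$ and none in later blocks.

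If $u$ has rank $r$ and satisfies this claim, then its query has $b_i\le\frac12+\frac{B}{2m}=\frac9{16}$ for all $i>r$. Hence $\omega_{r+1}=1$, and $\nabla Q_0$ vanishes after block $r+1$. The derivative of the cutoff is a multiple of $z_u$. So the only possible new coordinate beyond block $r$ is $(r+1,J)$. A node of rank $r$ has fewer than $B$ ancestors of rank $r$ and none of higher rank, which completes the induction.

For $B=1$ and the exact oracle, the answer at a node of rank $r$ is supported on the first $r+1$ blocks. The same claim follows.

Since $D_B(G)<T$, the output $z=z_\top$ has $b_T<3/4$. If $\|z\|>R$, then $\|\nabla Q(z)+z\|\ge1$. Otherwise $\nabla Q(z)=\nabla Q_0(z)$. Take the first $t$ with $b_t<3/4$, so that $\Gamma(b_{t-1})=1$. At least $1/7$ of the indices $j$ have $z_{t,j}\le1$. For each of them, (3) gives $(\nabla Q_0+z)_{t,j}\le-1$, whether $z_{t,j}\in[-1,1]$ or $z_{t,j}<-1$. Thus $\|\nabla Q(z)+z\|^2\ge1/7$. ∎

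### A.3 Proof of Theorem 5.1

Let $C_0$ be a large constant. If $S\ge C_0$, take $B=\lfloor S/C_0\rfloor$ and the oracle $q$. Otherwise take $B=1$ and the exact oracle.

Lemmas A.1 and A.2, with $F_0=Q$ and $T=D_B(G)+1$, give $K_{\rm id}\le C(D_B+1)$. For $j=\lceil S/B\rceil=O(1)$, Lemma 4.2 gives $D_B+1\le j(D_{jB}+1)\le j(D_S+1)$. ∎

## B Proofs for Tree SGD

### B.1 Proof of Theorem 6.2

Let $\Phi(x)=x-\nabla f(x)/L$. This map is $2$-Lipschitz, and it is $1$-Lipschitz if $f$ is convex. Put $\delta^2=\varepsilon/(20L^2)$.

Fix one tree and condition on its starting point $x$. We construct deterministic points $y_0=x,y_1,\dots,y_h$ such that
$$
\mathbb E\|x_v-y_j\|^2\le\delta^2\ \text{ for all $v$ on level $j$},\qquad\|y_{j+1}-\Phi(y_j)\|\le\delta.\tag{4}
$$
Write $e_j^2$ for the maximum of $\mathbb E\|x_v-y_j\|^2$ over level $j$, so $e_0=0$.

*Case (a).* The points on level $j$ use disjoint sets of identically distributed samples, so they are i.i.d. Let $y_j$ be their mean. The variance of $\Phi(x_u)$ is at most $4e_j^2$, and hence
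$$
e_{j+1}^2\le(4e_j^2+\sigma^2/L^2)/k .
$$
By induction, $e_j^2\le2\sigma^2/(kL^2)\le\delta^2$. For $u$ on level $j$, we also have $\|y_{j+1}-\Phi(y_j)\|=\|\mathbb E\nabla f(x_u)-\nabla f(y_j)\|/L\le e_j$.

*Cases (b) and (c).* Let $y_{j+1}=\Phi(y_j)$. Given the points of the children of a node, their gradient noises are independent and centered. Jensen's inequality gives
$$
e_{j+1}^2\le\operatorname{Lip}(\Phi)^2e_j^2+\sigma^2/(kL^2).
$$
Thus $e_j^2\le4^h\sigma^2/(3kL^2)$ in case (b), and $e_j^2\le h\sigma^2/(kL^2)$ in case (c). Both bounds are at most $\delta^2$, which proves (4).

By smoothness, for all $y$ and $y'$,
$$
f(y')\le f(y)-\frac1{2L}\|\nabla f(y)\|^2+\frac L2\|y'-\Phi(y)\|^2 .
$$
Apply this along $y_0,\dots,y_{h-1},x_{\rm root}$. By (4), each squared error has mean at most $4\delta^2$. Therefore
$$
\sum_{j<h}\|\nabla f(y_j)\|^2\le2L\big(f(x)-\mathbb Ef(x_{\rm root})\big)+4hL^2\delta^2 .
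$$
For a node $v_j$ on level $j$, we have $\mathbb E\|\nabla f(x_{v_j})\|^2\le2\|\nabla f(y_j)\|^2+2L^2\delta^2$. Hence
$$
\sum_{j<h}\mathbb E\|\nabla f(x_{v_j})\|^2\le4L\big(f(x)-\mathbb Ef(x_{\rm root})\big)+h\varepsilon/2 .
$$
Summing over the cascade gives $\mathbb E\|\nabla f(\hat x)\|^2\le4L\Delta/H+\varepsilon/2\le\varepsilon$. ∎

### B.2 Proof of Theorem 6.3

The first step is a variant of the usual counting argument for Horton–Strahler numbers.

**Lemma B.1.** Consider a rooted tree with $n$ nodes, depth at most $D$, and at most $2k$ children per node, ordered toward the root. It contains a $k$-ary tree, in the sense of Definition 6.1, with the same root and with height at least $\log(n/k)/\log Z$, where $Z=4k^2(D+1)$.

*Proof.* Let $\rho(v)$ be the largest height of a $k$-ary tree with root $v$. It is nondecreasing toward the root. We show by induction on $r$ that $\rho(v)\le r$ implies that the subtree of $v$ has at most $kZ^r$ nodes.

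If $\rho(v)=0$, then fewer than $k$ nodes lie below $v$. Now let $\rho(v)=r\ge1$. The nodes with value $r$ in the subtree of $v$ form a tree. It has fewer than $k$ leaves, because $k$ leaves would have disjoint subtrees and would give $\rho(v)>r$. So it has at most $k(D+1)$ nodes.

Removing these nodes leaves at most $2k^2(D+1)$ subtrees, each with at most $kZ^{r-1}$ nodes. The total is at most $kZ^r$. ∎

The second step was suggested by the entropy criterion for random walks (Kaimanovich and Vershik, 1983): paths either merge often or spread over many nodes.

*Proof of Theorem 6.3.* Let $D'=2^a-1$ be the largest number of this form that is at most $D$. Then $D'\ge D/2$ and $a\le\log(D+1)$.

For $1\le t\le D'$, let layer $t$ consist of the nodes of $2k$-rank $t-1$. Let layer $2^a$ be $\{\top\}$, and let layer $0$ contain one dummy node. By Lemma 4.2, each node in a layer $t\ge2$ can *designate* exactly $2k$ ancestors in layer $t-1$. Nodes in layer $1$ designate the dummy node.

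Let $X_{2^a}=\top$, and let $X_{t-1}$ be uniform among the nodes designated by $X_t$. The entropy of this path is $D'\log(2k)$.

For $1\le t\le D'$, let $2^i$ be the largest power of two dividing $t$. We call $i$ the *scale* of $t$ and put $t^\pm=t\pm2^i$. Let $I_t$ be the set of interior nodes of designated paths from $X_{t^+}$ to $X_{t^-}$. It is determined by these two endpoints and contains $X_t$.

Reveal the path in order of decreasing scale. Then $X_{t^-}$ and $X_{t^+}$ are known before $X_t$, and the chain rule gives
$$
D'\log(2k)\le\sum_{t=1}^{D'}\operatorname{Ent}(X_t\mid X_{t^-},X_{t^+})\le\sum_{t=1}^{D'}\mathbb E\log|I_t| .
$$
Thus $\sum_t\mathbb E\log(|I_t|/k)\ge D'$. There are $a$ scales, so some scale $i$ and some realization of the path satisfy
$$
\sum_{t\text{ of scale }i}\max\{0,\log(|I_t|/k)\}\ge D'/a .
$$

Fix $t$ of this scale. Let each node of $I_t$ choose as its parent a node of $I_t\cup\{X_{t^+}\}$ that designates it. This gives a tree with root $X_{t^+}$, depth at most $D$, and at most $2k$ children per node. Apply Lemma B.1 to it.

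The intervals $[t^-,t^+]$ of one scale are consecutive. So the resulting trees of positive height form a cascade, and its height is at least $D'/(a\log Z)$. ∎

### B.3 Proof of Theorem 6.4

The upper bounds follow from Theorem 5.1. For the lower bounds we may assume $D\ge80$, since capacities are at least $1/2$.

Take $k=40S$. Lemma 4.2 and Theorem 6.3 give a cascade of $k$-ary trees with heights $h_i$ and $H=\sum h_i\ge cD/\lambda$. Theorem 6.2(a) gives $K_{\rm id}\ge H/8$.

Now let $r_i=\lfloor\sqrt{h_i}\rfloor$. Keeping every $r_i$-th level from the root of the $i$-th tree yields a tree of height $r_i$ and arity $k^{r_i}\ge k4^{r_i-1}$. Since $\sum r_i\ge\frac12\sqrt H$, Theorem 6.2(b) gives $K_{\rm dep}\ge\sqrt H/16$. ∎

It remains to justify the bound quoted in Section 6.2. Let $j=\lceil\log N\rceil$. From a node above layer $j+1$ there are $(2k)^{j+1}$ designated paths of length $j+1$. At least $k^j$ of them share an endpoint, so one of the $j$ intermediate layers has at least $k$ nodes on these paths. Repeating from that endpoint gives a cascade of $\lfloor D'/(j+1)\rfloor$ trees of height one. Theorem 6.2(b) then gives $K_{\rm dep}\ge cD/\log(N+1)$.

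## C Proofs for Node-Dependent Noise

### C.1 Proof of Theorem 7.1

We construct a template for Lemma A.1. For a large constant $C_0$, put $B=\lfloor S/C_0\rfloor\ge1$ and
$$
s=\big\lceil\sqrt{\log N}+\log h\big\rceil+2,\quad M=2^{24s},\quad\Lambda=7s,\quad T=24s+\lfloor h/B\rfloor+1 .
$$
Let $Q$ and $q$ be given by Lemma A.2 for these $T$ and $B$. Below, $|\cdot|$ is the unweighted Euclidean norm, and $x=x_+-x_-$ is the decomposition into positive and negative parts.

**(Step 1: Variables.)** There are $\Lambda$ levels of *wires*. Level $l$ has a set $W_l$ of wires, and each wire $w$ carries a vector $x_w$.

- For $l\le s$, the set $W_l$ is a copy of $[M]$ and $x_w$ is a scalar. The wires with index $i$ form *lane* $i$. For $l\ge2$, the *prerequisite* of a lane coordinate is the previous coordinate of the same lane.
- For $l>s$, we put $W_l=W_{l-1}^3$. A wire $w=(w_1,w_2,w_3)$ has one coordinate for each choice of $i<j$ in $\{1,2,3\}$, a coordinate of $x_{w_i}$, and a coordinate of $x_{w_j}$. These two coordinates are its prerequisites.

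For each top wire $w\in W_\Lambda$ and each of its coordinates $a$, there is a further variable $z_{w,a}$ in the domain of $Q$.

Put $\mu_l=1+2^{l-\Lambda}T$. Then $1\le\mu_l\le\mu_{l+1}\le2\mu_l$, $\mu_\Lambda\ge T$ and $\sum_l\mu_l\le3T$. Also $\mu_l\le2$ for $l\le s$. With $\mathbb E_w$ denoting the uniform average, we use the norm
$$
\|(x,z)\|^2=\sum_l\mu_l\,\mathbb E_{w\in W_l}|x_w|^2+\mathbb E_{w\in W_\Lambda}\sum_a\|z_{w,a}\|^2 .
$$

**(Step 2: Function.)** Define
$$
Y(x)=\theta(|x|)\frac x{|x|},\qquad P(x)=\chi(|x|)\,x,\qquad\psi(x)=\int_0^{|x_+|}2u\,\chi(u/2)\,du ,
$$
with $Y(0)=0$. The maps $Y$ and $P$ and their first two derivatives are bounded independently of the dimension. The function $\psi$ is bounded, and $\nabla\psi(x)=4P(x_+/2)$ is bounded and Lipschitz.

The *drive* $\rho_w$ of a wire is defined as follows:

- $\rho_w=1$ on level $1$;
- $\rho_w=Y(x_{w'})$ on levels $2,\dots,s$, where $w'$ is the previous wire of the lane;
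- $\rho_w=\big(Y(x_{w_i})\otimes Y(x_{w_j})\big)_{i<j}$ on higher levels.

Let $\widetilde Q(\alpha,z)=\alpha^2Q(z/\alpha)$ for $\alpha\ne0$, and $\widetilde Q(0,z)=0$. For a small universal $\eta\in(0,1]$, put $\alpha_{w,a}=\eta\,Y(x_w)_a$ and
$$
F_0=-\sum_l\mu_l\,\mathbb E_{w\in W_l}\big[\psi(x_w)+\eta\langle P(x_w),\rho_w\rangle\big]+\mathbb E_{w\in W_\Lambda}\sum_a\widetilde Q(\alpha_{w,a},z_{w,a}).
$$
Since $\sum_a\alpha_{w,a}^2\le1$, we have $|F_0|\le CT$.

We claim that $\nabla F_0$ is bounded and $C$-Lipschitz. For the Lipschitz bound, it suffices to bound the absolute first-order Taylor remainder by $C$ times the squared norm of the increment.

Each bracket is a $C$-smooth function, with bounded gradient, of one wire and its at most three inputs. Each input of a uniform wire is uniform on the previous level, and $\mu_l\le2\mu_{l-1}$. This handles the first sum.

For the second sum, let $\alpha\neq0$ and $u=z/\alpha$. Then
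$$
\nabla_z\widetilde Q=\alpha\nabla Q(u),\qquad\partial_\alpha\widetilde Q=\alpha\big(2Q(u)-\langle\nabla Q(u),u\rangle\big).
$$
By Lemma A.2(1), these are $O(\sqrt T|\alpha|)$ and $O(T|\alpha|)$. So $\widetilde Q$ is $C^1$, and its gradient vanishes at $\alpha=0$. Its second derivatives in $(z,z)$, $(\alpha,z)$ and $(\alpha,\alpha)$ are
$$
\nabla^2Q,\qquad\nabla Q-\nabla^2Q\,u,\qquad2Q-2\langle\nabla Q,u\rangle+\langle u,\nabla^2Q\,u\rangle .
$$
They are bounded by $C$, $C\sqrt T$ and $CT$, because $Q$ vanishes for $\|u\|>C\sqrt T$.

Hence $\sum_a\widetilde Q(\alpha_a,z_a)$ has remainder at most $C(T|\delta\alpha|^2+\sum_a\|\delta z_a\|^2)$, and its gradient in $\alpha$ has norm at most $CT|\alpha|$. After substituting $\alpha=\eta Y(x_w)$, the remainder is at most $C(T|\delta x_w|^2+\sum_a\|\delta z_a\|^2)$. Since $\mu_\Lambda\ge T$, the claim follows.

The component of $\nabla F$ on a wire $w$ is
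$$
G_w=x_w-\nabla\psi(x_w)-\eta\,DP(x_w)^\top\rho_w+\beta_w ,\tag{5}
$$
where $\beta_w$ collects the terms that depend on $x_w$ through $Y(x_w)$. The estimates above give $|\beta_w|\le C\eta$. Moreover, $\beta_w=0$ if $|x_w|<1$. We fix $\eta$ so that the last two terms of (5) have total norm at most $1/4$.

**(Step 3: Oracle.)** We need sets $H_v\subseteq[M]$, $v\in V$, of size at most $2^{20s}$, such that
$$
\text{every set of $2^{6s}$ lanes is disjoint from $H_v$ for fewer than $M$ nodes $v$.}\tag{6}
$$
Form each $H_v$ from $2^{20s}$ independent uniform lanes. It misses a given set of $2^{6s}$ lanes with probability at most $\exp(-4^s)\le1/(eN)$. By a union bound over sets of lanes and sets of $M$ nodes, (6) fails with probability at most $2^MN^M(eN)^{-M}<1$. Fix sets that satisfy (6).

Call a lane *blocked at $u$* if it lies in $H_v$ for some $v\in V$ with $v\succ u$. Since $G$ is an in-forest, at most a fraction $h2^{-4s}$ of the lanes is blocked at $u$.

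The sample at $u$ consists of independent $J\sim\mathrm{Unif}[8B]$ and $\zeta\sim\mathrm{Bernoulli}(p)$, where $p=2^{-2s}$. The answer is $\nabla F_0$ with two changes:

- the coordinates of the blocked lanes are multiplied by $\zeta/p$;
- the component on $z_{w,a}$ is replaced by $\alpha_{w,a}\,q(z_{w,a}/\alpha_{w,a},J)$, read as $0$ if $\alpha_{w,a}=0$.

This oracle is unbiased, and it is continuous because $q$ is bounded and continuous. The first change has variance at most $Csh2^{-4s}/p\le C$. The second has variance at most $CB$, since $\sum_a\alpha_{w,a}^2\le1$.

**(Step 4: What the nodes can know.)** Consider a zero-respecting run. We claim that if a wire coordinate is new at $u$, then $u$ knows its prerequisites. Consequently, each $\operatorname{Kn}(v)$ is closed under taking prerequisites.

We argue by induction along $\prec$ and inspect (5). The support of $\nabla\psi(x_w)$ lies in that of $x_w$. The derivatives $DP(x_w)^\top$ and $DY(x_w)^\top$ map any vector $y$ to a combination of $y$ and $x_w$.

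So, outside $\operatorname{supp}x_w$, the drive term is supported on $\operatorname{supp}\rho_w$, and these coordinates have known prerequisites. Below the top level, $\beta_w$ is supported on $\operatorname{supp}x_w$ and on prerequisites of nonzero coordinates, which are known by induction. On the top level, $\beta_w$ is supported on $\operatorname{supp}x_w$, because $\partial_\alpha\widetilde Q=0$ at $\alpha=0$. This proves the claim.

Let $\mathcal E$ be the event that no chain of $s$ nodes has $\zeta=1$ at every node. There are at most $Nh^s$ chains of this length, so
$$
\mathbb P(\mathcal E^c)\le N(hp)^s\le N2^{-s^2}\le1/4 .
$$

Assume $\mathcal E$ from now on. Then no $v\in V$ knows the last coordinate of a lane in $H_v$. Otherwise, by the claim, the $s$ coordinates of that lane would be new at nodes $u_1\prec\dots\prec u_s\prec v$. The lane is blocked at all of these nodes, so all of them would have $\zeta=1$.

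A top wire is a tuple of $3^{6s}$ lanes. Call it *proper* if these lanes are distinct. The fraction of improper wires is at most $9^{6s}/M\le1/100$.

Let $a$ be a coordinate of a proper top wire $w$, and let $V_{w,a}\subseteq V$ be the set of nodes that know it. The iterated prerequisites of $a$ include the last coordinates of $2^{6s}$ distinct lanes. For $v\in V_{w,a}$, none of these lanes lies in $H_v$. By (6),
$$
|V_{w,a}|<M.\tag{7}
$$

**(Step 5: The copies of $Q$ are unfinished.)** In any in-forest, the $B$-rank of a node $v$, including $\top$, is at most
$$
\log(n_v+1)+h_v/B,\tag{8}
$$
where $n_v$ is the number of ancestors of $v$ and $h_v$ is the length of the longest chain among them.

Indeed, a node $v$ of rank $r\ge1$ has $B$ ancestors of rank at least $r-1$. If they form a chain, the lowest one, $u$, has $h_u\le h_v-B$. Otherwise two of them are incomparable and have no common ancestor, so one of these two has $n_u+1\le n_v/2$. In both cases (8) drops by at least $1$ from $v$ to $u$, and the bound follows by induction.

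By (7) and (8), the order induced on $V_{w,a}$ has $D_B\le24s+h/B<T$.

Nodes outside $V_{w,a}$ have $\alpha_{w,a}=0$ and receive zero on $z_{w,a}$. So the points $z_{w,a}/\alpha_{w,a}$ form a zero-respecting run for $q$ on $V_{w,a}$, where both the point and the answer are taken to be zero if $\alpha_{w,a}=0$. By Lemma A.2(3), at the output,
$$
\big\|\nabla_z\widetilde Q(\alpha_{w,a},z_{w,a})+z_{w,a}\big\|\ge|\alpha_{w,a}|/3\quad\text{for all proper $w$ and all $a$.}\tag{9}
$$

**(Step 6: The gradient at the output is large.)** Call a wire *on* if $|(x_w)_+|>2$ and $|(x_w)_-|<1$. For such a wire, $|Y(x_w)|=1$ and $|Y(x_w)_+|^2\ge4/5$.

Call a wire *enabled* in each of three cases: it is on level $1$; it is a lane wire whose predecessor is on; or at least two of its three inputs are on. An enabled wire has $|(\rho_w)_+|\ge4/5$.

Call a wire *faulty* if it is enabled but not on. Every faulty wire has $|G_w|\ge\eta/2$. To see this, note that if $|(x_w)_+|\le2$, then $x_w-\nabla\psi(x_w)=-(x_w)_+-(x_w)_-$. There are three cases.

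- If $|(x_w)_-|\ge1$, then $|G_w|\ge3/4$, because $\nabla\psi$ vanishes on negative coordinates.
- If $|(x_w)_+|\le2$ and $|x_w|\ge1$, then $|G_w|\ge|x_w|-1/4\ge3/4$.
- If $|x_w|<1$, then $-G_w=(x_w)_++(x_w)_-+\eta\rho_w$. Hence $|G_w|\ge\eta|(\rho_w)_+|\ge4\eta/5$.

Suppose that $\|\nabla F\|<\eta/20$ at the output. Since $\mu_l\ge1$, the fractions of faulty wires, summed over all levels, are less than $1/100$.

Let $o_l$ be the fraction of wires on level $l$ that are not on. Then $o_s\le1/100$, and $o_{l+1}\le3o_l^2+1/100$ for $l\ge s$. Thus $o_\Lambda\le1/50$.

So at least a fraction $0.97$ of the top wires is both on and proper. Each such wire has $\sum_a\alpha_{w,a}^2=\eta^2$. Now (9) gives $\|\nabla F\|^2\ge0.97\eta^2/9$, a contradiction.

Lemma A.1 therefore applies with $\gamma=\eta/20$, $A\le CT$, $\ell\le C$ and $\nu^2\le CB$. The condition $S>2\nu^2/\gamma^2$ holds when $C_0$ is large. We conclude that $K_{\rm dep}\le CT\le C(s+h/S)$. ∎

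If the nodes are partitioned into chains, one per worker, give every node of a chain the blocked set of its earliest node. This can only enlarge the blocked sets, and their density is still at most $h2^{-4s}$. The proof is unchanged, and the noise distribution now depends only on the worker.

### C.2 Proof of Theorem 7.2

Theorem 5.1 gives $K_{\rm id}\le Ch$. Since $N\le2S^h$ and $h\le S$, Theorem 7.1 gives $K_{\rm dep}\le C\sqrt{h\log S}$.

For the converse, keep every $r$-th level of $\mathcal T_{S,h}$, starting from the root. This gives a tree of arity $S^r$ and height $h'=\lfloor h/r\rfloor$. We may assume $S\ge40$.

With $r=2$, Theorem 6.2(a) gives $K_{\rm id}\ge ch$. With $r=3$, we have $S^3\ge40Sh$, and Theorem 6.2(c) gives the claim for convex functions.

Finally, take $r=2+\lceil\sqrt{h/\log_4S}\,\rceil$. Then $h'\le\sqrt{h\log_4S}$, and so $S^r\ge40S\cdot4^{h'}$. Since $S\le4^h$, we have $r\le4\sqrt{h/\log_4S}$ and hence $h'\ge\frac14\sqrt{h\log_4S}-1$. Theorem 6.2(b) and the bound $K_{\rm dep}\ge1/2$ give $K_{\rm dep}\ge c\sqrt{h\log S}$. ∎
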